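# Lower Bounds for Double Quantile-RK and the Critical Width of its Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double quantile randomized Kaczmarz method (`dqRK`) solves a linear system with a fraction $\beta$ of corrupted equations by sampling rows whose residuals lie between the quantiles $q-w$ and $q$. We study how small the band width $w$ can be. Fix $q$ and a sufficiently large bound $K$ on the subset condition number in the guarantee of Battaglia and Ma. As $\beta\to0$, the critical width is $(1+o(1))\,q(K-1)\sqrt{\beta/(1-q)}$. Above it, `dqRK` converges linearly. Just below it, there are systems of size polynomial in $1/\beta$, with a fixed corruption, on which `dqRK` stalls for $\exp(\beta^{-1/3})$ iterations while the single quantile method converges quickly. In this regime the known width can therefore be reduced by the factor $2K/(K-1)$ and no more. A second construction, which loses a factor depending on $q$, stalls for a time exponential in the dimension. Finally, for uniformly random rows in a fixed dimension $n\ge4$, with $w$ small and the number of rows tending to infinity, the corruption fraction at which almost sure convergence can fail has order exactly $w^{1/(n-1)}$.

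**Key Words:** Kaczmarz method, quantile methods, sparse corruption, lower bounds

## 1 Introduction

Consider an over-determined system
$$Ax=b,\qquad b=Ax^*+b_\varepsilon,\qquad \|b_\varepsilon\|_0\le\beta m,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and the goal is to recover $x^*$. The randomized Kaczmarz method (`RK`) repeatedly projects onto the hyperplane of a random equation. Strohmer and Vershynin [11] proved that it converges linearly when $b_\varepsilon=0$, but one corrupted equation is enough to prevent convergence. Haddock, Needell, Rebrova and Swartworth [7] proposed using only rows whose residuals lie below a quantile. Steinerberger [10] gave a condition on singular values under which this method, `qRK`, converges for every sparse corruption.

Small residuals give short steps. Battaglia and Ma [1] therefore added a lower quantile, and their method `dqRK` samples from the band between the two quantiles. In their experiments, raising the lower quantile speeds up convergence. Their guarantee, however, needs a band of width at least of order $\sqrt\beta$, and they warn that a band of one row may select corrupted equations too often. In this work, we construct examples that show how much of this restriction is necessary, and we prove matching convergence results.

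### 1.1 Notation

The matrix $A$ has unit rows $a_i$, and $r_i(x)=\langle a_i,x\rangle-b_i$. The support of $b_\varepsilon$ is $\mathcal C$, and all other rows are *clean*. The corruption never changes during a run. For quantiles $0\le q_0<q_1<1$ we write $q=q_1$ and $w=q_1-q_0$. As in [1], $q_0m$, $qm$ and $\beta m$ are assumed to be integers.

Rank the rows by $|r_i(x)|$, breaking ties by index. The $(1-q)m$ highest form the *upper block* $U(x)$, and the next $wm$ form the *band* $B(x)$. Put
$$\sigma_{\alpha,\min}(A)=\min_{|I|=\alpha m}\ \min_{\|x\|=1}\|A_Ix\|,\qquad \sigma=\sigma_{q-\beta,\min}(A),$$
$$K(A)=\frac{\sigma_{\max}^2(A)}{\sigma^2},\qquad \Gamma=\frac wq\sqrt{\frac{1-q}{\beta}}.$$
We call $K(A)$ the subset condition number. The letters $c,C$ denote positive constants that may change from line to line.

We say that `dqRK` *stalls on $A$ for $T$ steps* if there are a system (1) and a point $x_0\ne x^*$, lying on one of its hyperplanes, such that
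$$\mathbb P\left(\|x_k-x^*\|\ge\tfrac12\|x_0-x^*\|\text{ for all }k\le T\right)\ge1-1/T.$$

### 1.2 Background

> **Algorithm 1** (`dqRK` [1]). Given $A,b,q_0,q_1,x_0$, repeat for $k=0,1,\dots$:
> 1. Choose $i$ uniformly from $B(x_k)$.
> 2. Set $x_{k+1}=x_k-r_i(x_k)a_i$.

The case $q_0=0$ is `qRK`. Let $\rho'=\beta/(1-q-\beta)$. Theorem 2 of [1] gives linear convergence in expectation when $\beta<q_0<q<1-\beta$, $w>\beta$, $x_0$ lies on a hyperplane of the system, and
$$\frac{q}{w-\beta}\left(2\sqrt{\rho'}+\rho'\right)<\frac1{\sigma_{\max}^2(A)}\left(\sigma^2+\frac{\sigma^2_{q_0-\beta,\min}(A)}{q_0m}\right).\tag{2}$$
For fixed $q$ and $\beta\to0$, this says $K(A)<(\frac12+o(1))\Gamma$. Steinerberger's condition for `qRK` has the same form with $w=q$. He remarks that it is presumably not optimal and asks for sharper results [10, §2.2].

In later work, Battaglia and Ma [2] replace $2\sqrt{\rho'}+\rho'$ by $\beta m/\sigma_{\max}^2(A)+2\rho'$. This is linear in $\beta$ and can be better in low dimension. It deteriorates as $n$ grows, because $m/\sigma_{\max}^2(A)\ge n/K(A)$.

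Lower bounds are known for the size of a subsample used to estimate the quantile [4, 5], and tolerable corruption levels have been studied for streaming equations [3]. The failures in [4, 5] come from unrepresentative subsamples. To our knowledge, no lower bound matching (2) was known for exact quantiles.

## 2 Contributions

Our main result limits any improvement of (2).

**Theorem 1 (Main Result).** *For each $q\in(0,1)$ there is $M=M(q)$ such that the following holds for every $\varepsilon>0$ and $0<\beta\le\beta_0(q,\varepsilon)$. Suppose*
$$M\sqrt\beta\le w\le q/3,\qquad n=\lceil\beta^{-4}\rceil+1,\qquad \beta^{-9}\le m\le\beta^{-10}.$$
*Then there is a row-normalized $A\in\mathbb R^{m\times n}$ with*
$$\sigma^2\ge\frac m{Mn},\qquad K(A)\le1+\frac{(1+\varepsilon)\,\Gamma}{1-3w/(2q)},$$
*on which `dqRK` stalls for $\exp(\beta^{-1/3})$ steps.*

The matching guarantee refines the one-step argument of [1, 10].

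**Theorem 2.** *Suppose $A$ is row-normalized, $\sigma>0$, $0<\beta<w$ and $q<1-\beta$. Put $\rho=\beta/(1-q)$ and $\lambda=\frac12\big(\rho+\sqrt{\rho^2+4\rho}\big)$. If*
$$\chi:=\frac{w-\beta}{q-\beta}-\lambda\,(K(A)-1)>0,$$
*then for every system (1) and every $x_0$,*
$$\mathbb E\|x_k-x^*\|^2\le\left(1-\frac{\chi\sigma^2}{wm}\right)^k\|x_0-x^*\|^2.$$

This hypothesis is weaker than (2). Indeed, $\sigma^2_{q_0-\beta,\min}(A)\le\frac{q_0-\beta}{q-\beta}\sigma^2$ and $\beta m\ge1$, so the right side of (2) is at most $q/((q-\beta)K(A))$. Also $\lambda\le\sqrt\rho+\rho\le 2\sqrt{\rho'}+\rho'$.

Since $\lambda=(1+o(1))\sqrt\rho$ as $\beta\to0$, and $\sigma_{\max}^2(A)\ge m/n$, the two theorems give the following threshold.

**Corollary 1.** *Fix $q$, a number $K\ge K_0(q)$, and $\varepsilon\in(0,\frac12)$. Put*
$$w^*=q(K-1)\sqrt{\frac{\beta}{1-q}}.$$
*For all sufficiently small $\beta$:*

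1. *If $w\ge(1+\varepsilon)w^*$, then on every row-normalized $A$ with $K(A)\le K$, the expected squared error of `dqRK` contracts by the factor $1-\varepsilon/(2Kn)$ per step.*
2. *If $w^*/2\le w\le(1-\varepsilon)w^*$, then `dqRK` stalls for $\exp(\beta^{-1/3})$ steps on some $A$ with $K(A)\le K$, of the size given in Theorem 1.*

Condition (2) asks for a band that is wider than $w^*$ by the factor $2K/(K-1)+o(1)$. This factor is therefore exactly what can be gained.

The examples also show that the lower quantile can cause a superpolynomial slowdown. For $\varepsilon\le1/10$ and small $\beta$, the matrices of Theorem 1 satisfy $\lambda(K(A)-1)\le3/4$. By Theorem 2 with $q_0=0$, `qRK` contracts on them by the factor $1-1/(4Mn)$ per step. This applies in particular to the pair $(q_0,q_1)=(0.6,0.8)$ used in the experiments of [1].

In Theorem 1 the size of the system is tied to $\beta$. At the cost of a constant factor, we can fix all three parameters, allow wide bands, and obtain an exponential lower bound.

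**Theorem 3.** *For each $q\in(0,1)$ there is $M=M(q)$ with the following property. Fix $\beta>0$ and $w$ with $M\sqrt\beta\le w\le q$. There are $c_1,C_1>0$, depending on $q,w,\beta$, such that for all $n\ge C_1$ and $m\ge C_1n$, `dqRK` stalls for $e^{c_1n}$ steps on some row-normalized $A\in\mathbb R^{m\times n}$ with $\sigma^2\ge m/(Mn)$ and $K(A)\le M\Gamma$.*

The case $w=q$ shows that, for small $\beta$, Steinerberger's condition for `qRK` is optimal in high dimension up to a factor depending only on $q$.

These matrices are designed to be difficult. For random rows a much narrower band suffices, and the threshold has a different exponent.

**Theorem 4.** *Fix $n\ge4$ and $q\in(0,1)$. There are $c_2,C_2,w_0>0$, depending only on $n$ and $q$, with the following property. Fix $w\in(0,w_0]$ and let the rows of $A$ be independent and uniform on the unit sphere. With probability tending to one as $m\to\infty$, both statements below hold.*

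1. *Some corruption of at most $C_2w^{1/(n-1)}m$ entries traps `dqRK` for every band width in $[1/m,w]$. That is, for an open set of starting points, every run satisfies $\|x_k-x^*\|\ge\frac12\|x_0-x^*\|$ for all $k$.*
2. *For every corruption of at most $c_2w^{1/(n-1)}m$ entries and every $x_0$, `dqRK` with band width $w$ converges to $x^*$ almost surely.*

In this setting the critical width has order $\beta^{n-1}$. The assumption $w>\beta$ is thus unnecessary for almost sure convergence, but some lower bound on $w$ is needed. Part 1 also confirms the warning in [1]: on sufficiently tall random matrices, any fixed positive corruption fraction can trap the rule that always selects the row at the $q$-quantile.

## 3 Analysis for General Matrices

Section 3.1 collects the tools shared by the two constructions. We then prove Theorems 2, 1 and 3, in that order.

### 3.1 Useful Results

We use three standard facts; see [12] for background.

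**(F1)** Let $g$ be uniform on the unit sphere of $\mathbb R^N$, $N\ge3$, and let $v$ be a unit vector. Then $Z=\sqrt N\langle g,v\rangle$ has a symmetric unimodal density bounded by $1/2$. Moreover $\mathbb EZ^2=1$, $\mathbb EZ^4\le3$ and $\mathbb P(|Z|>u)\le2e^{-u^2/2}$. As $N\to\infty$, $Z$ tends in law to a standard normal variable.

**(F2)** For $m$ independent identically distributed points and a class of sets of VC dimension $V$, the largest difference between empirical and true probabilities has expectation at most $C\sqrt{V/m}$. Slabs in $\mathbb R^N$ have VC dimension $O(N)$.

**(F3)** A matrix with $m\ge N$ independent rows distributed as $g$ has squared norm at most $Cm/N$, with probability at least $1-2e^{-cm}$.

The next lemma is a version of Hajek's drift bound [8].

**Lemma 1.** *Let $(V_k)$ be adapted, let $\tau$ be a stopping time, and let $V_0\le a$. Suppose that for $k<\tau$ we have $|V_{k+1}-V_k|\le s\le a/2$, and that this increment has conditional mean at most $-\eta<0$ whenever $V_k>a$. Then*
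$$\mathbb P\big(V_k>2a\text{ for some }k\le\min(\tau,T)\big)\le Te^{-\eta a/s^2}.$$

*Proof.* Put $\theta=2\eta/s^2$. By Hoeffding's lemma, $e^{\theta V_k}$ is a supermartingale during each excursion above $a$, stopped at $\tau$. An excursion starts at a value at most $a+s$, so it passes $2a$ with probability at most $e^{-\theta a/2}$. At most $T$ excursions start by time $T$. ∎

In both constructions $n=N+1$, $x^*=0$, and we write $x=(\sqrt N\,t,y)$ with $y\in\mathbb R^N$. Equation $i$ is
$$\alpha_it+\langle g_i,y\rangle=\tilde b_i,\qquad\|g_i\|=1,$$
divided by its row norm $\nu_i=\sqrt{1+\alpha_i^2/N}$. A row is called *random* if $g_i$ is uniform on the sphere, independently of the other rows.

Let $u_i=\nu_ir_i$ be the residual before normalization. A step on row $i$ has increments
$$\Delta t=-\frac{\alpha_iu_i}{N\nu_i^2},\qquad \Delta y=-\frac{u_i}{\nu_i^2}\,g_i.\tag{3}$$

### 3.2 The Bound on `dqRK`

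*Proof of Theorem 2.* Steinerberger [10] notes that his two estimates by $\sigma_{\max}$ are lossy. We use the fact that they can be applied to disjoint sets of rows.

Fix $x_k$, and put $e=x_k-x^*$ and $u=Ae$. A step on row $i$ changes $\|e\|^2$ by $r_i^2-2r_iu_i$, which equals $-u_i^2$ for a clean row. Let $S=B\cap\mathcal C$, with $|S|=sm$, and let $F=[m]\setminus(U\cup\mathcal C)$.

We have $(q-\beta)m\le|F|\le(q-s)m$, and $B\setminus\mathcal C$ indexes the $(w-s)m$ entries of $u_F$ of largest magnitude. Hence
$$\|u_{B\setminus\mathcal C}\|^2\ge\frac{w-s}{q-s}\|u_F\|^2\ge\frac{w-\beta}{q-\beta}\,\sigma^2\|e\|^2.$$

The set $U\setminus\mathcal C$ has at least $(1-q-\beta+s)m$ rows, and each outranks every row of $S$. Therefore
$$\|r_S\|^2\le\frac{s}{1-q-\beta+s}\|u_{U\setminus\mathcal C}\|^2\le\rho\|u_{U\setminus\mathcal C}\|^2.$$
Since $\lambda$ is the largest eigenvalue of the quadratic form $\rho Y^2+2\sqrt\rho\,YZ$,
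$$\sum_{i\in S}(r_i^2-2r_iu_i)\le\lambda\left(\|u_{U\setminus\mathcal C}\|^2+\|u_S\|^2\right)\le\lambda\left(\|u\|^2-\|u_F\|^2\right)\le\lambda(K(A)-1)\sigma^2\|e\|^2.$$
Combining the two estimates and dividing by $|B|=wm$ gives the one-step bound. Induction finishes the proof. ∎

### 3.3 The Main Result

Near equality in the proof above requires the clean residuals outside $U$ to have almost equal magnitudes. It also requires the corrupted rows to sit just below $U$. The difficulty is to keep this arrangement while the algorithm runs, since each step sets a residual to zero. We use pairs of equations in which satisfying one restores the residual of the other.

*Proof of Theorem 1.* Asymptotic notation refers to $\beta\to0$, uniformly in $w$ and $m$, with constants depending on $q$.

**Step 1: The system.** Put
$$\ell=\frac{q^{3/2}}{360},\qquad h^2=\frac{w\ell^2}{2\sqrt{\beta(1-q)}},\qquad z=h\sqrt{\frac{1-q}\beta},$$
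so that
$$\beta zh=\frac{w\ell^2}2,\qquad \beta z^2=(1-q)h^2=\frac{q\ell^2\Gamma}2.\tag{4}$$
Choose $M$ so large that $(1-q)h^2\ge16$. Then $4\le h=O(\beta^{-1/4})$ and $1/z=O(\sqrt\beta)$. Also put
$$\gamma=\frac1{\log(1/\beta)},\qquad d=\lceil\beta^{2/5}N\rceil,\qquad J=\lceil\beta^{-1/2}\rceil,\qquad\mu=\lfloor\beta m/d\rfloor.$$
Choose positive integers $\mu_1,\dots,\mu_d\le2wm/d$ with sum $wm$. The equations are as follows.

| Class | Equations | Number of rows |
|---|---|---|
| $\mathcal P$ | $\frac\ell2t+y_j=0$ and $\frac\ell2t-y_j=0$, for $j\le d$ | $\mu_j$ copies of each |
| $\mathcal C$ | $zt+y_j=z+h$, for $d<j\le2d$ | $\mu$ copies of each |
| $\mathcal R$ | $y_j=0$, for $d<j\le2d$ | $J\mu$ copies of each |
| $\mathcal H$ | $(h+3\gamma)t+\langle g_i,y\rangle=0$, random | $(1-q)m$ |
| $\mathcal L$ | $(\ell-3\gamma)t+\langle g_i,y\rangle=0$, random | the remaining $(q-2w-O(\sqrt\beta))m$ |

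Only $\mathcal C$ is corrupted, and $(1-O(\beta))\beta m\le\mu d\le\beta m$. Every row has $\nu_i=1+O(\beta^{5/2})$. Start at $t=1$, with $y_j=\ell/2$ for $j\le d$ and $y_j=0$ otherwise.

**Step 2: An auxiliary process.** Each $j\le2d$ has a pair of distinct equations in $\mathcal P\cup\mathcal C\cup\mathcal R$, exactly one of which holds at the start. Call that equation *idle* and the other *active*. Let $X=z(t-1)$, and let $D$ be the number of indices $j$ whose $\mathcal R$ equation is active.

Let $B'$ consist of all active rows of $\mathcal C\cup\mathcal R$, together with enough of the highest ranked active rows of $\mathcal P$ to make $|B'|=wm$. The auxiliary process projects onto a uniform row of $B'$, and then exchanges the two labels in that row's pair. It stops at the first time $\tau$ when $|X|>\gamma$ or $D>4d/J$.

Before $\tau$, there are at most $5\beta m<wm$ active rows in $\mathcal C\cup\mathcal R$ and exactly $wm$ in $\mathcal P$. So the process is well defined. It is independent of the random rows.

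Fix a time before $\tau$ and an index $j\le 2d$. Let $t',X'$ be the values of $t,X$ just after $y_j$ was last set. The idle equation held exactly at that time. As $t,t'=1+O(\sqrt\beta)$, the current residuals $u_i$ are:

| Class | Active | Idle |
|---|---|---|
| $\mathcal P$ | $\frac\ell2(t+t')=\ell+O(\sqrt\beta)$ | $O(\sqrt\beta)$ |
| $\mathcal C$ | $X-h$ | $X-X'$ |
| $\mathcal R$ | $h-X'$ | $0$ |

The set $B'$ contains $(1+O(\sqrt\beta))\beta m$ rows of $\mathcal C$ and $(1+O(\sqrt\beta))wm$ rows of $\mathcal P$. Rows of $\mathcal R$ do not change $t$. By (3) and (4), the conditional drift of $X$ is
$$\begin{aligned}\mathbb E\,\Delta X&=-\frac z{wN}\left[\beta z(X-h)\big(1+O(\sqrt\beta)\big)+\frac{w\ell^2}2\big(1+O(\sqrt\beta)\big)\right]\\&=-\frac{\beta z^2}{wN}\left(X+O(\beta^{1/4})\right).\end{aligned}$$
Here $\beta z^2/w\ge c\beta^{-1/2}$, and $|\Delta X|\le2z^2h/N=O(\beta^{-7/4}/N)$. Lemma 1 therefore applies to $X$ and to $-X$, with $a=\gamma/2$ and
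$$\eta a/s^2\ge c\gamma^2\beta^3N\ge c\gamma^2/\beta.$$

Next, $|\Delta D|\le1$. When $D>2d/J$,
$$\mathbb E\,\Delta D=\frac{\mu(d-D)-J\mu D}{wm}\le-\frac\beta2.$$
Lemma 1 applies to $D$ with $a=2d/J$ and exponent $\beta d/J\ge c\beta^{-2}$. Thus
$$\mathbb P(\tau\le T)\le3Te^{-c\gamma^2/\beta}.$$

**Step 3: Comparison with `dqRK`.** Before $\tau$,
$$\|y\|^2\le d\ell^2+(4d/J)(h+\gamma)^2=O(d).$$
Condition on the auxiliary trajectory. By (F1), at any one time before $\tau$, a given random row has $|\langle g_i,y\rangle|>\gamma$ with probability at most $2\exp(-c\gamma^2\beta^{-2/5})$.

Suppose no random row violates this bound. Then the rows fall into the following groups, in decreasing order of rank:

- the rows of $\mathcal H$, with $u_i\ge h+2\gamma-O(\sqrt\beta)$;
- the active rows of $\mathcal C\cup\mathcal R$, with $h-\gamma\le|u_i|\le h+\gamma$;
- the active rows of $\mathcal P$, with $u_i=\ell+O(\sqrt\beta)$;
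- all other rows, with $|u_i|\le\ell-2\gamma+O(\sqrt\beta)$.

Normalization changes residuals by $o(\gamma)$ and preserves this order. Hence $U=\mathcal H$ and $B=B'$. We can therefore couple `dqRK` to agree with the auxiliary process until $\tau$ or the first violation.

Take $T=\exp(\beta^{-1/3})$. By a union bound, the probability that either occurs by time $T$ is at most $T^{-2}$ for small $\beta$. By Markov's inequality, with probability $1-o(1)$ over $A$, the conditional probability given $A$ is at most $1/T$. Outside this event, $\|x_k\|=(1+o(1))\sqrt N$ for all $k\le T$. So `dqRK` stalls for $T$ steps.

**Step 4: The largest singular value.** Let $\tilde A$ be the matrix before normalization. Then
$$\frac Nm\tilde A^\top\tilde A=\begin{pmatrix}\frac1m\sum\alpha_i^2&\frac{\sqrt N}m\sum\alpha_ig_i^\top\\[2pt]\frac{\sqrt N}m\sum\alpha_ig_i&\frac Nm\sum g_ig_i^\top\end{pmatrix}.$$
By (4), the corner entry is $(1+o(1))\Theta$, where
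$$\Theta=\left(q-\tfrac32w\right)\ell^2+q\ell^2\Gamma\ge\max\left(32,\ cw\beta^{-1/2}\right).$$

In the off-diagonal block, the rows of $\mathcal P$ cancel and those of $\mathcal R$ contribute zero. The contribution of $\mathcal C$ has norm at most $\beta z\sqrt{N/d}\le\beta^{3/10}\sqrt\Theta$. The contribution of the random rows has mean squared norm $O(\Theta N/m)$.

In the lower block, the nonrandom rows give a diagonal matrix with entries $O(w\beta^{-2/5})=o(\Theta)$. The random rows give a matrix whose mean has norm at most $1$. Its mean squared Frobenius distance from that mean is at most $N^2/m=o(1)$.

Thus, with probability $1-o(1)$,
$$\sigma_{\max}^2(A)\le(1+o(1))\,\Theta\, m/N.\tag{5}$$

**Step 5: The subset singular value.** For a unit vector $(v_0,v)$ put $s=\|v\|$ and $f_i=\alpha_iv_0+\sqrt N\langle g_i,v\rangle$. For a random row, $f_i$ has the law of $\alpha_iv_0+sZ$. By (F2), with probability $1-o(1)$, all slab frequencies in $\mathcal H$ and in $\mathcal L$ are within $o(1)$ of their means. We claim that on this event
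$$\frac1m\sum_{i\in I}f_i^2\ge\left(q-\tfrac32w\right)\ell^2-o(1)\qquad\text{whenever }|I|=(q-\beta)m.\tag{6}$$

First suppose $s\ge\sqrt q/20$. The set $I$ has at least $(q/3-o(1))m$ random rows. By (F1), at most $(q/8+o(1))m$ random rows have $|f_i|\le qs/8$. So the left side of (6) is at least $(q/5)(qs/8)^2\ge q\ell^2$.

Now suppose $s<\sqrt q/20$. With $\phi(f)=\min(f^2,1)$,
$$\sum_{i\in I}f_i^2\ge\sum_{i=1}^m\phi(f_i)-(1-q+\beta)m.$$
Since $\phi(f)=\int_0^1\mathbf 1\{|f|>\sqrt u\}\,du$, its averages over $\mathcal H$ and $\mathcal L$ are uniformly within $o(1)$ of their means. We bound three contributions.

- Two opposite rows of $\mathcal P$ have values $f_i$ with sum $\ell v_0$. Together they contribute at least $\ell^2v_0^2/2$.
- In $\mathcal H$ we have $|\alpha_iv_0|\ge2$. Hence $\mathbb E\phi(f_i)\ge1-\mathbb P(|sZ|\ge1)\ge1-3s^4$.
- In $\mathcal L$ we have $|\alpha_iv_0|\le1/2$, so $|f_i|>1$ implies $f_i^2\le f_i^4\le16s^4Z^4$. Hence $\mathbb E\phi(f_i)\ge\alpha_i^2v_0^2+s^2-48s^4$.

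Adding these, and using $v_0^2=1-s^2$ and $q-2w\ge q/3$, gives
$$\frac1m\sum_{i\in I}f_i^2\ge\left(q-\tfrac32w\right)\ell^2+s^2\left(\frac q3-\ell^2-48s^2\right)-o(1).$$
The last bracket is positive, which proves (6).

It follows that $\sigma^2\ge(1-o(1))(q-\frac32w)\ell^2m/N$. This is at least $m/(Mn)$ if $M$ is large. With (5), we obtain
$$K(A)\le(1+o(1))\left(1+\frac{\Gamma}{1-3w/(2q)}\right).$$
As $\Gamma\ge1$, this gives the stated bound. The events in Steps 3–5 each have probability $1-o(1)$, so some matrix satisfies all of them. ∎

### 3.4 Stalling for Exponential Time

Here all rows are random, and the corrupted equations share a false solution. The steps on clean rows keep $y$ small, while the corrupted rows hold $t$ in place.

*Proof of Theorem 3.* Put $\zeta=\sqrt{\log(e/w)}$. By the usual Gaussian tail estimate, there is $c_q>0$ such that a standard normal variable exceeds $c_q\zeta$ in absolute value with probability at least $w/(2q)$, for all $w\le q$. Put
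$$S_0=\frac{10}{c_q},\qquad\Lambda=15S_0+12,\qquad h^2=\frac w{\sqrt\beta},\qquad z=\frac{\Lambda h}{\sqrt\beta}.$$
Then $\beta zh=\Lambda w$, $h^2\ge M$, $\sqrt\beta\le1/M$ and $\beta\le w/M^2$. We take $M$ large in terms of $q$, and then $N$ and $m/N$ large in terms of $q,w,\beta$.

| Class | Equations | Number of rows |
|---|---|---|
| $\mathcal L$ | $t+\langle g_i,y\rangle=0$ | $(q-\beta)m$ |
| $\mathcal C$ | $zt+\langle g_i,y\rangle=z$ | $\beta m$ |
| $\mathcal H$ | $2ht+\langle g_i,y\rangle=0$ | $(1-q)m$ |

Fix the vectors $g_i$ so that the bound in (F3) holds and the slab discrepancy in each class is sufficiently small. This is possible by (F2).

**Conditioning.** By (F3), $\sigma_{\max}^2(A)\le(C+4h^2+\Lambda^2h^2)m/N$.

For a unit vector $(v_0,v)$ with $s=\|v\|$, the variable $\alpha_iv_0+sZ$ has density at most $1$ on $[-\frac14,\frac14]$. For $s\ge\frac12$ this follows from (F1). For $s<\frac12$ we have $|\alpha_iv_0|\ge\frac34$, and a symmetric unimodal density is at most $1$ at distance $\frac12$ or more from its center.

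Consequently, in every direction at most $qm/3$ rows give a value in $[-q/8,q/8]$. Any $(q-\beta)m$ rows include at least $qm/2$ others, so $\sigma^2\ge q^3m/(200N)$. Both conditioning claims follow for large $M$.

**Ranks.** Put $X=z(t-1)$, $S=\zeta\|y\|/\sqrt N$ and $\xi_i=\langle g_i,y\rangle$. Consider the region $|X|\le h$, $S\le S_0$, in which $|t-1|\le0.1$. For a fixed $y$ in this region, (F1) gives
$$\mathbb P(|\xi_i|>u)\le2(w/e)^{u^2/(2S_0^2)}.\tag{7}$$
The small discrepancy gives three properties throughout the region.

(a) At most $\beta m/100$ rows have $|\xi_i|>h/8$. We call these rows *outliers*. Indeed, for large $h$, the bound (7) at $u=h/8$ is at most $w^2/(200h^4)=\beta/200$.

(b) Any set $I$ of at most $wm$ rows has $\sum_I\min(|\xi_i|,4h)\le5S_0wm$. To see this, integrate the tail counts. Use the bound $wm$ for $u\le2S_0$, and use that (7) is at most $2we^{-u^2/(2S_0^2)}$ for $u>2S_0$.

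(c) If $S^2>S_0^2/2$, then at least $wm/3$ rows of $\mathcal L$ have $|\xi_i|\ge7$. This follows from the choice of $c_q$ and the normal limit in (F1).

Apart from outliers, we have $|u_i|\le h/4$ in $\mathcal L$, $|u_i-X|\le h/8$ in $\mathcal C$, and $1.6h\le u_i\le2.4h$ in $\mathcal H$. Since $\nu_i=1+O(1/N)$, every row of the band has $|u_i|\le3h$.

If some non-outlier of $\mathcal H$ lies outside $U$, then $U\setminus\mathcal H$ consists of outliers. Otherwise $\mathcal H\setminus U$ does. In either case,
$$|U\setminus\mathcal H|=|\mathcal H\setminus U|\le\beta m/100.\tag{8}$$

**Drift of $X$.** Suppose $|X|>h/2$. Each non-outlier of $\mathcal C$ has $\operatorname{sgn}(X)u_i\ge3h/8$ and outranks all non-outliers of $\mathcal L$. Since $w>1.01\beta$, it lies in $B\cup U$. By (a) and (8), at least $0.98\beta m$ such rows lie in $B$. Using (b) for the rows of $\mathcal L$,
$$\begin{aligned}\operatorname{sgn}(X)\sum_{i\in B}\alpha_iu_i&\ge\left(0.98\cdot\tfrac38-0.03\right)\beta mzh-0.06\,\beta mh^2-(1.1+5S_0)wm\\&\ge\left(\Lambda/3-2-5S_0\right)wm=2wm.\end{aligned}$$
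By (3), $\operatorname{sgn}(X)\,\mathbb E\,\Delta X\le-z/N$ for large $N$.

**Drift of $S^2$.** By (3), a step on a row $i\in B$ gives
$$\Delta\|y\|^2=(u_i-\xi_i)^2-\xi_i^2+O(1/N).$$
In the three classes, $u_i-\xi_i$ equals $t$, $X$ and $2ht$. By (8), its mean square over $B$ is at most $1.21+1.05\,\beta h^2/w\le2$.

Suppose $S^2>S_0^2/2$. If all the rows in (c) lie in $B\cup U$, then at least $wm/4$ of them lie in $B$. Otherwise one of them ranks below $B$. Every row of $\mathcal L\cap B$ then has $|u_i|\ge5.9$, and hence $|\xi_i|\ge4$, and there are at least $(w-1.01\beta)m\ge wm/4$ such rows. In both cases the mean of $\xi_i^2$ over $B$ is at least $4$. Thus $\mathbb E\,\Delta S^2\le-1/N$.

**Conclusion.** Inside the region, the increments of $X$ and $S^2$ are $O(1/N)$. Start at $t=1$, $y=0$. Apply Lemma 1 to $\pm X$ with $a=h/2$, and to $S^2$ with $a=S_0^2/2$. The iterates leave the region by time $T$ with probability at most $3Te^{-cN}$. Inside it, $\|x_k\|\ge0.9\|x_0\|$. Taking $T=e^{c_1n}$ with $c_1$ small finishes the proof. ∎

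## 4 Analysis for Uniformly Random Rows

We prove the two parts of Theorem 4 in Sections 4.2 and 4.3. Throughout, $x^*=0$, $\theta=w^{1/(n-1)}$, constants depend only on $n$ and $q$, and $w_0$ is sufficiently small.

### 4.1 Prerequisites

Let $a$ be uniform on the unit sphere of $\mathbb R^n$. Since $n\ge4$, its projections onto lines and planes have bounded densities. The one-dimensional density is positive and continuous on $(-1,1)$. A cap of angular radius $s\le1$ has measure of order $s^{n-1}$. Define $Q\in(0,1)$ by $\mathbb P(|\langle a,v\rangle|\le Q)=q$ for a unit vector $v$.

Every subset of the sphere used below is defined by a bounded number of linear or quadratic inequalities. Such sets form a class of finite VC dimension. By (F2), we may assume that the fraction of rows in each of them is within $o(1)$ of its measure, uniformly as $m\to\infty$. We assume the same for the odd-numbered and even-numbered rows separately. Since $w$ is fixed, these errors are eventually smaller than any fixed power of $w$.

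### 4.2 The Trap

We make the iterates alternate between two small balls.

*Proof of Theorem 4, part 1.* Let $\delta=C\theta$, with $C$ so large that a cap of angular radius $\delta/2$ has measure at least $4w$. Choose unit vectors $p_1,p_2$ at distance $Q$, and put $v=(p_2-p_1)/Q$. Let $W_j$ be the closed ball of radius $\delta$ about $p_j$.

Let $\mathcal P$ be the set of rows within angle $3\delta/Q$ of $v$. Split it by parity of the index into $\mathcal P_1$ and $\mathcal P_2$, and set $b_i=\langle a_i,p_j\rangle$ for $i\in\mathcal P_j$.

Let $\mathcal G$ be the set of rows with $\big||\langle a_i,p_j\rangle|-Q\big|\le3\delta$ for at least one $j$. It is disjoint from $\mathcal P$, where $|\langle a_i,p_j\rangle|=Q/2+O(\delta)$.

Let $N_j$ count the rows outside $\mathcal G$ with $|\langle a_i,p_j\rangle|>Q$. A reflection exchanges $p_1$ and $p_2$, so $N_1/m$ and $N_2/m$ have the same limit. The region defining $\mathcal G$ has positive measure on both sides of $|\langle a,p_1\rangle|=Q$. Hence, for large $m$,
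$$0\le(1-q)m-\max(N_1,N_2)\le|\mathcal G|.$$
Set $b_i=3$ on exactly $(1-q)m-\max(N_1,N_2)$ rows of $\mathcal G$. On the rest of $\mathcal G$, set $b_i=\langle a_i,(p_1+p_2)/2\rangle$. All other rows stay clean. At most $|\mathcal P|+|\mathcal G|=O(\theta m)$ entries are corrupted.

Let $x\in W_1$. The rows of $\mathcal P_2$ have absolute residuals in $[Q-2\delta,Q+2\delta]$. The $N_1$ rows counted above and the rows with $b_i=3$ have larger residuals, and all remaining rows have smaller ones. So the number of rows ranked above $\mathcal P_2$ lies between $(1-q-o(1))m$ and $(1-q)m$.

Within $\mathcal P_2$,
$$|r_i(x)|=\|p_2-x\|\cos\angle(a_i,p_2-x),$$
so smaller angles rank higher. The cap of radius $\delta/2$ about the direction of $p_2-x$ lies inside the cap defining $\mathcal P$. It therefore contains at least $(2w-o(1))m$ rows of $\mathcal P_2$, and any band of width at most $w$ consists entirely of these rows. The next iterate $x'$ satisfies
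$$\|x'-p_2\|=\|x-p_2\|\sin\angle(a_i,p_2-x)\le(Q+\delta)\delta/2\le\delta.$$

Thus every step from $W_1$ lands in $W_2$. The same argument, with $\mathcal P_1$ and the direction $x-p_1$, shows that every step from $W_2$ lands in $W_1$. All iterates have norm in $[1-\delta,1+\delta]$. ∎

### 4.3 Convergence Above the Critical Width

Fix a corruption of at most $\beta m$ entries, where $\beta=c_2\theta$ and $c_2\le1$. The corruption changes the number of residuals below any level by at most $\beta m$. Since also $w\le\theta$,
$$\frac{|r_i(x)|}{\|x\|}=Q+O(\theta)\in\left[\frac Q2,\frac{1+Q}2\right]\qquad\text{for }x\ne0,\ i\in B(x).\tag{9}$$
In particular, a step never reaches $0$ and at most doubles the norm. Call a step *contracting* if it multiplies $\|x\|^2$ by at most $1-Q^2/4$. By (9), every step on a clean row is contracting. The *successors* of $x$ are the points $x-r_i(x)a_i$ for $i\in B(x)$.

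An individual band may be entirely corrupted. We show that this cannot hold at all points of a family whose directions are well separated. The method combines Córdoba's $L^2$ intersection argument [6] with an energy of the kind used by Kaufman [9].

Put $\omega=w^3$ and $d(x,x')=\max(\omega,\sin\angle(x,x'))$. For a nonempty finite family $E$ of nonzero points, let $I(E)$ be the mean of $1/d(x,x')$ over all ordered pairs. Call $E$ *spread* if $I(E)\le C_3/\theta$, where $C_3$ is a large constant independent of $c_2$.

We will verify this property through the following condition:

> **(S)** For each $x'\in E$ and $s\in[\omega,\theta]$, the fraction of $x''\in E$ with $\sin\angle(x',x'')\le s$ is at most $C(s/\theta)^2$.

Under (S),
$$I(E)\le\frac1\theta+\int_\omega^\theta C(s/\theta)^2\,\frac{ds}{s^2}\le\frac{1+C}{\theta}.$$
The constants obtained in (S) below do not depend on $C_3$, so we can fix $C_3$ accordingly.

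We also use one geometric observation. Let $x'=x-r'a'$ and $x''=x-r''a''$ be successors of $x$, and let $\Pi$ be a two-dimensional subspace containing $x$ and $a'$. Then
$$\sin\angle(x',x'')\le s\quad\Longrightarrow\quad\operatorname{dist}(a'',\Pi)\le4s/Q.\tag{10}$$
Indeed, $|r''|\operatorname{dist}(a'',\Pi)=\operatorname{dist}(x'',\Pi)\le2s\|x\|$, and $|r''|\ge Q\|x\|/2$.

**Lemma 2.** *If no contracting step is available at $x\ne0$, then the successors of $x$ form a spread family.*

*Proof.* Rescale $x$ and $b$ so that $\|x\|=1$. Write each successor as $x-ra$, with $a=\pm a_i$ and $r=Q+O(\theta)>0$. The step is not contracting, so
$$\langle a,x\rangle<\frac r2+\frac{Q^2}{8r}\le\frac{3Q}4.$$

On the compact cap $\{a:\langle a,x\rangle\le3Q/4\}$, the map sending $a$ to the line spanned by $x-Qa$ is bi-Lipschitz. To see this, note that the ball of radius $Q$ about $x$ excludes the origin. Its outer normal at $x-Qa$ is $-a$, and $\langle x-Qa,-a\rangle\ge Q/4$. So $x-Qa$ is the unique point where its ray leaves the ball, and the crossing is transversal.

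Suppose $\sin\angle(x',x'')\le s\le\theta$. Since $x'$ and $x''$ are within $O(\theta)$ of $x-Qa'$ and $x-Qa''$, we get $\|a'-a''\|=O(\theta)$. By (10), $a''$ lies within $O(s)$ of a great-circle arc of length $O(\theta)$. This region has measure $O(\theta s^{n-2})$. Allowing for both signs of $a_i$, the corresponding fraction of the $wm$ successors is
$$O(\theta s^{n-2}/w)=O\big((s/\theta)^{n-2}\big).$$
As $n\ge4$, condition (S) holds. ∎

**Lemma 3.** *If $c_2$ is sufficiently small, every spread family $E$ contains a point that has a spread family of successors, all obtained from clean rows.*

*Proof.* For subsets $S_x$ of a set $Y$, the Cauchy–Schwarz inequality gives
$$\big(\operatorname{avg}_x|S_x|\big)^2\le|Y|\operatorname{avg}_{x,x'}|S_x\cap S_{x'}|.\tag{11}$$
Also, any subfamily $E'$ containing at least half of $E$ has $I(E')\le4C_3/\theta$.

Let $r_-(x)$ and $r_+(x)$ be the least and greatest values of $|r_i(x)|/\|x\|$ on $B(x)$. Call $x$ *narrow* if $r_+(x)-r_-(x)\le\omega$, and *wide* otherwise.

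Suppose $x,x'$ are narrow and $i\in B(x)\cap B(x')$. The difference
$$r_i(x)-r_i(x')=\langle a_i,x-x'\rangle$$
does not involve $b_i$. It lies in one of four fixed intervals of length $\omega(\|x\|+\|x'\|)$. Since $\|x-x'\|\ge\max(\|x\|,\|x'\|)\sin\angle(x,x')$, we obtain
$$|B(x)\cap B(x')|\le Cm\omega/d(x,x').$$
If at least half of $E$ were narrow, (11) with $Y=[m]$ would give $w^2\le C\omega/\theta=Cw^2\theta^{n-2}$. This is false for small $w$. So at least half of $E$ is wide.

For a wide point $x$, put
$$L(x)=\left\{i:\ r_-(x)<\frac{\langle a_i,x\rangle}{\|x\|}<r_-(x)+\omega\right\}.$$
Every clean row of $L(x)$ lies in $B(x)$. The density bounds of Section 4.1 give
$$c\omega m\le|L(x)|\le C\omega m,\qquad|L(x)\cap L(x')|\le Cm\omega^2/d(x,x').$$
For the second bound, two nonparallel slabs project to a parallelogram of area $\omega^2/\sin\angle(x,x')$. When $\sin\angle(x,x')\le\omega$, the first bound suffices.

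Suppose at least half of $L(x)$ were corrupted for every wide $x\in E$. Applying (11) to $S_x=L(x)\cap\mathcal C$ and $Y=\mathcal C$ would give $c\omega^2\le C\beta\omega^2/\theta=Cc_2\omega^2$. This is false for small $c_2$.

Hence some wide $x\in E$ has at least $c\omega m$ clean rows in $L(x)$. Consider the successors obtained from them. Given $\langle a,x\rangle$ in the slab, the component of $a$ orthogonal to $x$ is uniform on an $(n-2)$-sphere whose radius is bounded below. So the part of the slab satisfying the conclusion of (10) has measure $O(\omega s^{n-2})$. The fraction in (S) is therefore $O(s^{n-2})$, and these successors form a spread family. ∎

*Proof of Theorem 4, part 2.* From any $x\ne0$, take contracting steps for as long as one is available. If none is available, Lemma 2 gives a spread family of successors. Repeated use of Lemma 3 then gives an infinite path that enters this family and afterwards uses only clean rows. In either case there is an admissible path with
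$$\|x_k\|^2\le4(1-Q^2/4)^{k-1}\|x\|^2\qquad\text{for all }k.\tag{12}$$

Every run is bounded. A step changes $\|x\|^2$ by $-r_i^2-2r_ib_i$, which by (9) is nonpositive once $\|x\|\ge4\|b\|_\infty/Q$. Thus all iterates have norm at most $\max(\|x_0\|,8\|b\|_\infty/Q)$.

Consider the ball $\|x\|<\frac12\min_{i\in\mathcal C}|b_i|$, which is all of $\mathbb R^n$ if $\mathcal C$ is empty. In this ball every corrupted row has $|r_i(x)|>\|x\|$, so by (9) it lies outside the band. A run that enters the ball takes only contracting steps afterwards and converges to $0$.

By (12) and boundedness, there is an integer $k_0$ such that every reachable point has an admissible path into this ball of length at most $k_0$. The algorithm follows that path with probability at least $m^{-k_0}$. By the Markov property, it enters the ball almost surely. ∎

## 5 Final Remarks

The constant in Corollary 1 is exact for narrow bands. For a band of fixed width $w\le q/3$, Theorems 1 and 2 differ asymptotically by the factor $1/(1-3w/(2q))$. For example, at $(q_0,q_1)=(0.6,0.8)$ and $\beta\to0$, the largest admissible $K(A)$ lies between $(1-o(1))\Gamma$ and $(1.6+o(1))\Gamma$, whereas (2) allows about $\Gamma/2$. We do not know the exact constant in this case. We also do not know whether the sharp constant of Theorem 1 and the exponential time of Theorem 3 can be achieved by a single example.

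Theorem 4 concerns fixed $n\ge4$ and $m\to\infty$. Its second part gives no useful bound on the time before the corrupted rows leave the band for good. It remains open whether a width of order $\beta^{n-1}$ also gives a convergence rate comparable to that of `RK`.
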